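# How Many Learning Algorithms to Run? Exact Limits of PAC-Bayesian Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for learning learning algorithms from $n$ tasks contain a task-level term $\sqrt{\mathrm{KL}/2n}$, which no amount of data per task reduces. We show that this term is the price of running a single algorithm on each future task, and we determine how far it can be lowered by running $r$ of them. For $r\ge2$ it can be replaced by $\mathrm{KL}/(\eta_r n)$, where $\eta_r\approx\log r$ solves $e^\eta=1+r\eta$. This needs no assumption on the noise or on the algorithms. A lower bound, valid also for adaptively chosen algorithms, shows that $\eta_r$ is optimal. Together, the two results give the exact first-order minimax trade-off between the number of tasks, the number of samples per task and the number of runs.

## 1 Introduction

A learning system that has few examples of a new problem must rely on experience from other problems. *Meta-learning* uses this experience to decide how future tasks should be learned (Baxter, 2000). In practice, the decision is often not left to a single method: several architectures, initializations or optimizers are tried on the new task, and the best result is kept.

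*Meta-learning theory* mostly analyzes a different procedure. In the framework of Zakerinia, Behjati and Lampert (2024), one algorithm is drawn from a learned distribution and applied to the future task. Their bounds have two complexity terms. One decreases with the total number of samples, $mn$. The other decreases only as $1/\sqrt n$, and they interpret it as uncertainty about the environment that more samples per task cannot remove.

**Our main contribution is to determine how far these bounds can be improved as a function of the number of algorithms run on a future task.** With one run, the task-level square root is unavoidable. With two, it disappears. Further runs help only logarithmically, until just the second term of the original bound is left. Upper and lower bounds match, including their leading constants.

As a by-product, we obtain the asymptotically exact minimax regret for online learning when the best of $r$ chosen experts counts.

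## 2 Background

A *task* consists of a distribution $D$ on a sample space $\mathcal Z$ and a dataset $S=(z_1,\dots,z_m)\sim D^m$. The training tasks, with datasets $S_1,\dots,S_n$, and all future tasks are drawn independently from an *environment* $\tau$. Models $f\in\mathcal F$ incur losses $\ell(z,f)\in[0,1]$. For a distribution $Q$ over models, $L_D(Q)$ is its expected loss under $D$, and $\widehat L_S(Q)$ is its average loss on $S$. All maps are assumed measurable, and $\mathrm{kl}$ denotes the KL divergence between Bernoulli distributions.

### 2.1 PAC-Bayesian Learning

We use two standard tools (see Catoni, 2007). The first is the *change of measure inequality*: for $g$ bounded above,

$$\mathbb E_Q\, g\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\, e^g. \tag{1}$$

Moreover, $\mathrm{KL}(Q\|P)$ is the supremum of $\mathbb E_Qg-\log\mathbb E_Pe^g$ over bounded $g$.

The second is the function $\Phi_\alpha(p)=-\frac1\alpha\log(1-p+pe^{-\alpha})$ for $\alpha>0$. It is convex and increasing on $[0,1]$. Every $[0,1]$-valued variable $U$ with mean $p$ satisfies

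$$\mathbb E\,e^{-\alpha U}\le e^{-\alpha\Phi_\alpha(p)},\qquad \Phi_\alpha(p)\ge p-\alpha/8. \tag{2}$$

### 2.2 PAC-Bayesian Meta-Learning

Pentina and Lampert (2014) and Amit and Meir (2018) proved bounds for learning a prior. Zakerinia et al. (2024) extended them to any set $\mathcal A$ of algorithms that map datasets to distributions over models.

Fix a *meta-prior* $\pi$ on $\mathcal A$ and, for each $A$, a *hyper-prior* $\mathcal P(A)$ over priors. For a *meta-posterior* $\rho$ and *hyper-posteriors* $\mathcal Q(A)$, define

$$\widehat{\mathcal R}(\rho)=\mathbb E_{A\sim\rho}\frac1n\sum_{i=1}^n\widehat L_{S_i}(A(S_i)),$$

$$C(\rho,\mathcal Q)=\mathbb E_{A\sim\rho}\Big[\mathrm{KL}(\mathcal Q(A)\|\mathcal P(A))+\mathbb E_{P\sim\mathcal Q(A)}\sum_{i=1}^n\mathrm{KL}(A(S_i)\|P)\Big].$$

Their Theorem 3.1 states that with probability at least $1-\delta$, for all $\rho$ and $\mathcal Q$, the risk of running $A\sim\rho$ on a future task is at most

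$$\widehat{\mathcal R}(\rho)+\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}\delta}{2n}}+\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+C(\rho,\mathcal Q)+\log\frac{8mn}\delta+1}{2mn}}. \tag{3}$$

Several works obtain faster rates. The bounds of Guan and Lu (2022) and Zakerinia and Lampert (2025) improve the task-level term to order $\mathrm{KL}/n$ when the empirical risk is small. Riou et al. (2023) obtain this order when the base learners are exact Gibbs posteriors. Aliakbarpour et al. (2024) use a reduction to multi-task learning to construct improper meta-learners, which need far fewer tasks than their proper ones. In the other direction, Lucas et al. (2021) prove minimax lower bounds for parameter estimation in meta-learning.

**None of these works quantifies how the guarantee depends on the work done for a future task.** This is the question we study.

## 3 Main Results

Let $\mathcal F_A\subseteq\mathcal F$ be the model set of algorithm $A$, for example all networks of its architecture. It supports the outputs and the priors of $A$. *Running* $A$ on $S$ reveals $A(S)$ and the losses $\ell(z_j,f)$ for all $j$ and all $f\in\mathcal F_A$.

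A *meta-learner with budget $r$* may process the training tasks in any way, but it accesses a future dataset only by running algorithms. It may choose them adaptively and at random, as long as the expected number of runs is at most $r$ for every input. It returns a distribution on the model sets of the algorithms it has run. We write $\mathcal R$ for its expected loss on a future task, given the training data.

Let $H(s)=(e^s-1)/s=\int_0^1e^{su}du$. For an integer $r\ge2$ and $\lambda>0$, define $\eta_r$ and $\eta_{r,\lambda}$ by

$$H(\eta_r)=r,\qquad H(\eta_{r,\lambda})=\frac r\lambda\log\Big(1+\frac{e^\lambda-1}r\Big). \tag{4}$$

Then $\eta_2\approx1.256$ and $\log r\le\eta_r\le2\log r$. Since $\eta_r=\log(1+r\eta_r)$, we also have $\eta_r/\log r\to1$ as $r\to\infty$.

**The portfolio meta-learner.** Fix $\lambda>0$ and put $\eta=\eta_{r,\lambda}$. For $t=1,\dots,n$, define the following from $S_1,\dots,S_{t-1}$.

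1. *Priors.* Let $\mathcal P_t(A)$ have density proportional to $e^{-\sum_{i<t}\mathrm{KL}(A(S_i)\|P)}$ with respect to $\mathcal P(A)$. If the normalizer vanishes, use $\mathcal P(A)$. Put $P_{t,A}=\mathbb E_{P\sim\mathcal P_t(A)}P$.
2. *Scores.* Let $Q_t(A,S)$ minimize $\widehat L_S(Q)+\mathrm{KL}(Q\|P_{t,A})/\lambda$ over the two candidates $A(S)$ and $P_{t,A}$. Call the minimum $X_t(A,S)$. The second candidate ensures that it lies in $[0,1]$.
3. *Meta-posterior.* Let $\rho_t$ have density proportional to $e^{-\eta\sum_{i<t}X_i(A,S_i)}$ with respect to $\pi$.

For a future task, draw $t$ uniformly and then $A_1,\dots,A_r$ independently from $\rho_t$. Run them on $S$, and return the mixture of the $Q_t(A_j,S)$ with weights proportional to $e^{-\lambda X_t(A_j,S)}$. The *certificate* of this meta-learner is

$$B_\lambda=-\frac1{\eta n}\log\mathbb E_{A\sim\pi}\,e^{-\eta\sum_{t=1}^nX_t(A,S_t)}.$$

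Our first result replaces the task-level square root in (3) by a linear term.

**Theorem 3.1.** *Let $r\ge2$, $\delta\in(0,1)$ and $J=\lceil2\sqrt n\rceil$. Choose $\lambda\in\{4m(j/J)^2:1\le j\le J\}$ to minimize $B_\lambda+\lambda/(8m)$. With probability at least $1-\delta$, the portfolio meta-learner satisfies, for all $\rho$ and $\mathcal Q$,*

$$\mathcal R\le\widehat{\mathcal R}(\rho)+\frac{\mathrm{KL}(\rho\|\pi)}{\eta_r\,n}+\sqrt{\frac{\frac r{r-1}\mathrm{KL}(\rho\|\pi)+C(\rho,\mathcal Q)}{2mn}}+\sqrt{\frac{\log\frac{3\sqrt n}\delta}{2n}}+\frac1{2n}. \tag{5}$$

Our second result identifies the limit of such improvements. A *problem* consists of a loss and $N\ge2$ algorithms, each with a model set and a prior $P_A$. An environment is *admissible* if $\mathbb E\,\mathrm{KL}(A(S)\|P_A)\le c$ for every $A$. The *minimax gap* is

$$G_r=\sup_{\text{problem}}\ \inf_{\substack{\text{meta-learner}\\ \text{with budget }r}}\ \sup_{\text{admissible }\tau}\Big\{\mathbb E\,\mathcal R-\min_{A}\mathbb E\,\widehat{\mathcal R}(\delta_A)\Big\},$$

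where $\delta_A$ is the point mass at $A$. For $c=0$ this is the usual minimax excess risk. Put

$$\kappa=\frac{\log N}n,\qquad \Psi=\max_{0\le x\le\kappa}\Big\{\frac{\kappa-x}{\eta_r}+\sqrt{\frac{c+x}{2m}}\Big\}.$$

**Theorem 3.2.**

*(a) Let $N\ge\max\{r^2,256\}$. For all $m,n\ge1$ and $c\ge0$,*

$$G_1\ge\tfrac1{12}\min\{1,\sqrt\kappa\},\qquad\text{and}\qquad \tfrac1{104}\min\{1,\Psi\}\le G_r\le3\Psi\quad\text{for }r\ge2.$$

*(b) Along every sequence of parameters with $r\ge2$, $\log r=o(\log N)$, $\Psi\to0$ and $m\Psi\to\infty$,*

$$G_r=(1+o(1))\,\Psi.$$

Section 4 sketches the proofs, and Appendix A gives them in full.

### 3.1 Discussion

**Complexity terms.** Evaluating the maximum in $\Psi$ gives three regimes.

| Budget | $\Psi$ |
|---|---|
| $\eta_r\le\sqrt{8mc}$ | $\kappa/\eta_r+\sqrt{c/(2m)}$ |
| $\sqrt{8mc}\le\eta_r\le\sqrt{8m(\kappa+c)}$ | $(\kappa+c)/\eta_r+\eta_r/(8m)$ |
| $\eta_r\ge\sqrt{8m(\kappa+c)}$ | $\sqrt{(\kappa+c)/(2m)}$ |

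The last entry is the second complexity term of (3), without its lower-order parts. That term is therefore optimal, including its constant. The first term of (3) is optimal in order for one run, and only for one run.

For $c=0$, a small excess risk $\varepsilon$ requires on the order of $\log N/\varepsilon^2$ tasks with one run. With $2\le r\le\sqrt N$ runs, the necessary and sufficient number is of order

$$\frac{\log N}{\varepsilon\,\min\{\log r,\ m\varepsilon\}}.$$

Making full use of all $m$ samples per task thus takes $e^{\Theta(m\varepsilon)}$ runs.

**Difference between the theorems.** Theorem 3.1 is empirical and holds for arbitrary algorithm sets. Its meta-learner makes exactly $r$ runs, in parallel. The lower bounds of Theorem 3.2 allow adaptive search and restrict the number of runs only in expectation. Hence neither freedom helps, to first order.

**Comparison with previous works.** Unlike (3), inequality (5) does not bound the risk of $\rho$ itself. It says that one explicit meta-learner competes with every $\rho$. The fast task-level rate holds at every level of empirical risk and for arbitrary base learners. When the empirical risk is small, Lemma 4.2 below with $\lambda=m$ and $\gamma=1$ also gives, with probability at least $1-\delta$,

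$$\mathcal R\le2.6\Big[\widehat{\mathcal R}(\rho)+\frac{\mathrm{KL}(\rho\|\pi)}{\eta_rn}+\frac{2\,\mathrm{KL}(\rho\|\pi)+C(\rho,\mathcal Q)}{mn}+\frac{\log\frac1\delta}n\Big].$$

Here we used $\Phi_1(p)\ge(1-1/e)p$. The task-level term improves on the order $\mathrm{KL}/n$ of Zakerinia and Lampert (2025) by a factor $\log r$.

**Recovering online learning with several experts.** The closest earlier results concern $N$ experts with losses in $[0,1]$, where the learner picks $r$ experts per round and suffers the smallest of their losses. Over $T$ rounds, Falck and Orton (2022) proved regret $O(T^{1/(r+1)}(\log N)^{r/(r+1)})$. They gave a lower bound $\Omega(\log N)$ for constant $r$ and asked about the gap. Bhaskara et al. (2023) showed that $r=2$ already gives $O(\log N)$. The idea that a second choice removes a square root is theirs, and Saad and Blanchard (2021) prove a related fact for strongly convex losses. Gains of order $\log r$ appear in noise-free pass@$k$ learning (Joshi et al., 2025) and in approximate rejection sampling (Block and Polyanskiy, 2023).

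Our setting adds noisy comparisons and algorithms that can overfit. Without these, it yields the exact answer for the experts problem.

**Corollary 3.3.** *For $r\ge2$, the minimax expected regret against oblivious adversaries is at most $\log N/\eta_r$ for every $T$. If $\log r=o(\log N)$, its supremum over $T$ is $(1+o(1))\log N/\eta_r$.*

## 4 Proof Sketch

The upper bounds use the aggregating algorithm (Vovk, 1990) and progressive mixtures (see Audibert, 2009). Alquier et al. (2017) also apply exponential weights across tasks. The selection rule is soft best-of-$r$ sampling (Mayrink Verdun et al., 2025).

**Part I.** The main new ingredient is a sharp inequality for this rule. Its left side is the importance-weighted objective of Burda et al. (2016).

**Lemma 4.1.** *Let $r\ge2$, $\lambda>0$ and $\eta=\eta_{r,\lambda}$. For i.i.d. variables $Y_1,\dots,Y_r\in[0,1]$,*

$$\frac1\lambda\,\mathbb E\log\frac1r\sum_{j=1}^re^{\lambda Y_j}\ \ge\ \frac1\eta\log\mathbb E\,e^{\eta Y_1}, \tag{6}$$

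*and no larger $\eta$ has this property. Moreover,*

$$\frac1\eta\le\frac1{\eta_r}+\frac r{(r-1)\lambda},\qquad \eta\ge\min\{\lambda,\log r\}-2. \tag{7}$$

The proof reduces (6) to two-point distributions by concavity and then applies a single-crossing argument.

**Part II.** Within a task, (1) bounds the risk of the mixture by a soft minimum of $r$ scores. Lemma 4.1 turns this into a soft minimum over all algorithms, which telescopes across tasks. No uniform convergence over $\mathcal A$ is needed.

**Lemma 4.2.** *Fix $\lambda>0$. For all training data, $\rho$ and $\mathcal Q$,*

$$B_\lambda\le\widehat{\mathcal R}(\rho)+\frac{\mathrm{KL}(\rho\|\pi)}{\eta_{r,\lambda}\,n}+\frac{C(\rho,\mathcal Q)}{\lambda n}. \tag{8}$$

*Furthermore, $\mathbb E\,\mathcal R\le\mathbb E B_\lambda+\lambda/(8m)$. For each $\gamma>0$, with probability at least $1-\delta$,*

$$\Phi_\gamma\big(\Phi_{\lambda/m}(\mathcal R)\big)\le B_\lambda+\frac{\log(1/\delta)}{\gamma n}. \tag{9}$$

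**Part III.** For the lower bounds, we hide one good algorithm in an environment with two types of task. On *sparse* tasks almost all algorithms fail, so success is limited by the number of runs. On *noisy* tasks all algorithms have similar risk, so success is limited by the number of samples. The training tasks must reveal less than $\log N$ nats about the hidden algorithm. The variable $x$ in $\Psi$ divides this allowance between the two types.

## 5 Numerical Demonstration

The table evaluates the terms added to $\widehat{\mathcal R}(\rho)$ in (3) and (5), for $m=n=1000$, $C(\rho,\mathcal Q)=5n$ and $\delta=0.1$. These are values of the formulas, not experiments.

| $\mathrm{KL}(\rho\Vert\pi)$ | Bound (3) | (5), $r=2$ | (5), $r=10$ | (5), $r=100$ |
|---|---|---|---|---|
| 10 | 0.143 | 0.117 | 0.112 | 0.111 |
| 100 | 0.282 | 0.190 | 0.137 | 0.125 |
| 1000 | 0.764 | 0.914 | 0.391 | 0.268 |

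The linear term is smaller than $\sqrt{\mathrm{KL}(\rho\|\pi)/2n}$ when $\mathrm{KL}(\rho\|\pi)/n<\eta_r^2/2$. This condition fails for the one entry where (5) is worse.

## 6 Conclusion

We determined how far PAC-Bayesian bounds for learning learning algorithms can be improved by running more algorithms on a future task. A second run changes the task-level rate from $1/\sqrt n$ to $1/n$. After that, $r$ runs multiply the effective number of tasks by $\eta_r$, until the within-task term takes over.

Three limitations remain. When $m\Psi$ is bounded, we determine the gap only up to constants. The lower bound uses disjoint model sets, so structured families may allow more. Finally, the meta-learner uses exact exponential weights, which generally have to be approximated.

## A Proofs

### A.1 Proof of Theorem 3.1

**Part I: proof of Lemma 4.1.** Let

$$b(t)=\log\frac{re^t}{e^t+r-1}.$$

This function is increasing and concave, with $b(0)=0$. Definition (4) says that

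$$\int_0^1e^{\eta s}ds=\int_0^1e^{b(\lambda s)}ds. \tag{10}$$

*Reduction to two points.* Rounding all $Y_j$ by at most $\varepsilon$ changes either side of (6) by at most $\varepsilon$. We may therefore assume finite support. The identity $\log W=\int_0^\infty(e^{-s}-e^{-sW})\,ds/s$ gives

$$\mathbb E\log\sum_je^{\lambda Y_j}=\int_0^\infty\Big(e^{-s}-\big(\mathbb E\exp(-se^{\lambda Y_1})\big)^r\Big)\frac{ds}s .$$

This is a concave function of the law of $Y_1$. The laws on a fixed finite set with a prescribed value of $\mathbb Ee^{\eta Y_1}$ form a polytope whose vertices have at most two atoms. A concave function attains its minimum at a vertex, so it suffices to treat such laws. For one atom, (6) is an equality. For two, we can shift them so that $Y_1=y\in(0,1]$ with probability $u$ and $Y_1=0$ otherwise.

*The two-point case.* Put $h(z)=uz/(1-u+uz)$ and $g(z)=y\,h(z^y)$. Both functions are increasing and concave on $(0,\infty)$. By symmetry and Jensen's inequality,

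$$\begin{aligned}\frac d{dt}\mathbb E\log\sum_je^{tY_j}&=ruy\,\mathbb E\frac{e^{ty}}{e^{ty}+\sum_{j\ge2}e^{tY_j}}\\ &\ge\frac{ruy\,e^{ty}}{e^{ty}+(r-1)(1-u+ue^{ty})}=y\,h(e^{b(ty)})\ \ge\ g(e^{b(t)}).\end{aligned}$$

The last step uses $b(ty)\ge y\,b(t)$. Hence the left side of (6) is at least $\int_0^1g(e^{b(\lambda s)})ds$. Since $\frac d{dt}\log\mathbb Ee^{tY_1}=g(e^t)$, the right side equals $\int_0^1g(e^{\eta s})ds$.

Write $\alpha(s)=e^{b(\lambda s)}$ and $\beta(s)=e^{\eta s}$. The function $b(\lambda s)-\eta s$ is concave and vanishes at $0$. So there is $s_0\in[0,1]$ with $\alpha\ge\beta$ before $s_0$ and $\alpha\le\beta$ after it. Since $g$ is concave and $\alpha$ is increasing,

$$g(\alpha(s))-g(\beta(s))\ge g'(\alpha(s))\,(\alpha(s)-\beta(s))\ge g'(\alpha(s_0))\,(\alpha(s)-\beta(s)).$$

The last expression integrates to zero by (10). This proves (6).

*Sharpness.* For Bernoulli variables with mean $u\to0$, the left side of (6) is $uH(\eta_{r,\lambda})+O(u^2)$. The right side, at any parameter $\eta'$, is $uH(\eta')+O(u^2)$. So (6) fails for $\eta'>\eta_{r,\lambda}$.

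*First inequality of (7).* Put $\zeta=\eta_r$ and $a=r/(r-1)$. For $s\in[0,\zeta)$, let $\lambda(s)=a\zeta s/(\zeta-s)$. This map takes all positive values, and $1/s=1/\zeta+a/\lambda(s)$. By (10), it suffices to show that

$$\int_0^{\lambda(s)}e^{b(t)}dt\ \ge\ \lambda(s)H(s)=a\zeta\,\frac{e^s-1}{\zeta-s}.$$

Both sides vanish at $s=0$. Their derivatives are $\lambda'(s)e^{b(\lambda(s))}$ and $\lambda'(s)T$, where

$$T=\frac{(\zeta-s)e^s+e^s-1}\zeta\le e^s.$$

Let $\varphi(y)=e^y-1-y$. From $r\zeta=e^\zeta-1$ we get $\zeta(r-1)=\varphi(\zeta)$ and $\zeta(r-T)=e^s\varphi(\zeta-s)>0$. The required inequality $e^{b(\lambda(s))}\ge T$ is equivalent to $e^{\lambda(s)}\ge(r-1)T/(r-T)$, and the right side of this is at most $\varphi(\zeta)/\varphi(\zeta-s)$.

Since $\varphi$ is a power series with nonnegative coefficients, $y\varphi'(y)/\varphi(y)$ is nondecreasing. Its value at $\zeta$ is $a\zeta$. Therefore

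$$\log\frac{\varphi(\zeta)}{\varphi(\zeta-s)}\le\int_{\zeta-s}^\zeta\frac{a\zeta}y\,dy\le\frac{a\zeta s}{\zeta-s}=\lambda(s).$$

*Second inequality of (7).* Let $\mu=\min\{\lambda,\log r\}$ and assume $\mu>2$, as otherwise there is nothing to prove. For $0\le t\le\mu$ we have $e^{b(t)}\ge e^t/2$. So (10) and the monotonicity of $b$ give $H(\eta)\ge H(\mu)/2$. Since $(\log H)'\ge1/2$ on $[0,\infty)$, this is at least $H(\mu-2)$. ∎

**Part II: proof of Lemma 4.2.**

*The bound on the certificate.* Fix distributions $Q$ and $\nu$, where $\nu$ is a distribution over priors with mean $\bar P$. For bounded $g$, inequality (1) gives

$$\mathbb E_{\bar P}e^g=\mathbb E_{P\sim\nu}\mathbb E_Pe^g\ge e^{\mathbb E_Qg}\,\mathbb E_{P\sim\nu}e^{-\mathrm{KL}(Q\|P)}.$$

Taking the supremum over $g$ yields $\mathrm{KL}(Q\|\bar P)\le-\log\mathbb E_{P\sim\nu}e^{-\mathrm{KL}(Q\|P)}$. Apply this with $Q=A(S_t)$ and $\nu=\mathcal P_t(A)$, and sum over $t$. The sum telescopes, and (1) gives

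$$\begin{aligned}\sum_t\mathrm{KL}(A(S_t)\|P_{t,A})&\le-\log\mathbb E_{P\sim\mathcal P(A)}e^{-\sum_t\mathrm{KL}(A(S_t)\|P)}\\&\le\mathrm{KL}(\mathcal Q(A)\|\mathcal P(A))+\mathbb E_{P\sim\mathcal Q(A)}\sum_t\mathrm{KL}(A(S_t)\|P).\end{aligned}$$

If a normalizer vanishes, the right side is infinite and the bound is trivial. Again by (1),

$$nB_\lambda\le\mathbb E_{A\sim\rho}\sum_tX_t(A,S_t)+\mathrm{KL}(\rho\|\pi)/\eta.$$

Since $X_t(A,S_t)\le\widehat L_{S_t}(A(S_t))+\mathrm{KL}(A(S_t)\|P_{t,A})/\lambda$, this proves (8).

*One future task.* Fix $t$ and $S_1,\dots,S_{t-1}$. Let $\mathcal R_t$ be the risk when stage $t$ is drawn, so that $\mathcal R=\frac1n\sum_t\mathcal R_t$. Write $\Phi=\Phi_{\lambda/m}$, $Q_j=Q_t(A_j,S)$ and $X_j=X_t(A_j,S)$. Define

$$\xi_j=\mathbb E_{f\sim P_{t,A_j}}\exp\big(\lambda\Phi(L_D(f))-\lambda\widehat L_S(f)\big).$$

Given $D$, the dataset $S$ is independent of $A_j$, so (2) gives $\mathbb E\xi_j\le1$. Convexity of $\Phi$ and (1) give $\lambda\Phi(L_D(Q_j))\le\lambda X_j+\log\xi_j$.

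Let $\overline W=\frac1r\sum_je^{-\lambda X_j}$. The mixture weights are $w_j=e^{-\lambda X_j}/(r\overline W)$. By Jensen's inequality,

$$\lambda\Phi\Big(\sum_jw_jL_D(Q_j)\Big)\le-\log\overline W+\sum_jw_j\log\frac{\xi_j}{rw_j}\le-\log\overline W+\log\frac1r\sum_j\xi_j.$$

The last term has nonpositive expectation. Given $S$, the $X_j$ are i.i.d. in $[0,1]$. Lemma 4.1 with $Y_j=1-X_j$ therefore yields

$$\Phi(\mathcal R_t)\le\mu_t:=\mathbb E_SM_t(S),\qquad M_t(S):=-\frac1\eta\log\mathbb E_{A\sim\rho_t}e^{-\eta X_t(A,S)}\in[0,1].$$

*All tasks.* With $\bar\mu=\frac1n\sum_t\mu_t$, convexity gives $\Phi(\mathcal R)\le\bar\mu$. By the definition of $\rho_t$, the sum $\sum_tM_t(S_t)$ telescopes to $nB_\lambda$. Also, $\mu_t$ is the conditional mean of $M_t(S_t)$ given $S_1,\dots,S_{t-1}$. Thus $\mathbb E\bar\mu=\mathbb EB_\lambda$, and (2) gives the bound in expectation.

Applying (2) conditionally, one task at a time, shows that

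$$\mathbb E\exp\Big(\gamma\sum_t\big[\Phi_\gamma(\mu_t)-M_t(S_t)\big]\Big)\le1.$$

Markov's inequality and the convexity and monotonicity of $\Phi_\gamma$ give (9). ∎

**Part III: choosing $\lambda$.** Apply (9) to each of the $J\le3\sqrt n$ grid values, with confidence $\delta/J$ and $\gamma=\sqrt{8\log(J/\delta)/n}$. By (2) and a union bound, the selected meta-learner satisfies

$$\mathcal R\le\min_\lambda\Big\{B_\lambda+\frac\lambda{8m}\Big\}+\sqrt{\frac{\log(J/\delta)}{2n}}.$$

Fix $\rho$ and $\mathcal Q$, and let $\varepsilon_*$ be the first square root in (5). If $\varepsilon_*>1$, the claim is trivial. Otherwise let $\varepsilon=(j/J)^2$ be the smallest such value with $j\ge1$ and $\varepsilon\ge\varepsilon_*$. Then $\varepsilon-\varepsilon_*\le2j/J^2$. For $\lambda=4m\varepsilon$, inequalities (7) and (8) give

$$B_\lambda+\frac\lambda{8m}-\widehat{\mathcal R}(\rho)-\frac{\mathrm{KL}(\rho\|\pi)}{\eta_rn}\le\frac{\varepsilon_*^2}{2\varepsilon}+\frac\varepsilon2=\varepsilon_*+\frac{(\varepsilon-\varepsilon_*)^2}{2\varepsilon}\le\varepsilon_*+\frac2{J^2}.$$

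Since $2/J^2\le1/(2n)$, this proves Theorem 3.1. ∎

### A.2 Proof of Theorem 3.2

Write $K=\log N$ and $\zeta=\eta_r$.

**Part I: upper bounds.** Apply Lemma 4.2 with uniform $\pi$, with $\mathcal P(A)=\mathcal Q(A)=\delta_{P_A}$, and with $\rho$ a point mass. For every $\lambda>0$, it gives

$$G_r\le\frac\kappa{\eta_{r,\lambda}}+\frac c\lambda+\frac\lambda{8m}. \tag{11}$$

Using (7) and optimizing $\lambda$, we get $G_r\le\kappa/\zeta+\sqrt{(2\kappa+c)/(2m)}\le3\Psi$.

For (b), let $\lambda_*$ be the median of $\sqrt{8mc}$, $\zeta$ and $\sqrt{8m(c+\kappa)}$. Put $x_*=\lambda_*^2/(8m)-c\in[0,\kappa]$. One of three cases holds:

- $x_*=0$ and $\lambda_*\ge\zeta$;
- $\lambda_*=\zeta$;
- $x_*=\kappa$ and $\lambda_*\le\zeta$.

In each case,

$$\frac\kappa{\min\{\lambda_*,\zeta\}}+\frac c{\lambda_*}+\frac{\lambda_*}{8m}=\frac{\kappa-x_*}\zeta+\sqrt{\frac{c+x_*}{2m}}. \tag{12}$$

For every $x\in[0,\kappa]$, the left side is at least $(\kappa-x)/\zeta+(c+x)/\lambda_*+\lambda_*/(8m)$. By the AM–GM inequality it is therefore at least $\Psi$. So both sides of (12) equal $\Psi$, which also proves the table in Section 3.1.

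Now take $\lambda=\lambda_*+\sqrt{m\Psi}$, which tends to infinity. Then $\eta_{r,\lambda}\ge(1-o(1))\min\{\lambda,\zeta\}$. Along subsequences with bounded $r$, this follows from the first inequality in (7). Along those with $r\to\infty$, it follows from the second. Finally, $\sqrt{m\Psi}/(8m)=o(\Psi)$. So (11) and (12) give $G_r\le(1+o(1))\Psi$.

**Part II: the construction.** Fix parameters $p,w\in[0,1]$, $\varepsilon\in[0,\frac12]$ and $0<u\le v\le1$ with $u<1$. Fix a large integer $M$, and put $d=\mathrm{kl}(\frac12+\varepsilon\|\frac12)$.

An example is either a *vector* $\beta\in\{0,1\}^N$ or a *pair* $(k,y)\in[M]\times\{0,1\}$. For $a\in[N]$, let $\mathcal F_a=\{a\}\times\{0,1\}^M$, with uniform prior $P_a$. The loss of the model $(a,h)$ is $\beta_a$ on a vector and $\mathbf 1[h_k\ne y]$ on a pair.

Algorithm $A_a$ outputs a product distribution on $\mathcal F_a$. If $k$ occurs in $S$, then $h_k$ equals the label of its first occurrence with probability $\frac12+\varepsilon$. Otherwise $h_k$ is uniform.

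The environment $\tau_a$ has two types of task.

- With probability $p$, the task is *sparse*. A vector $\beta$ is drawn with independent coordinates, and $D=\delta_\beta$. Coordinate $a$ is zero with probability $v$, and every other coordinate with probability $u$.
- Otherwise the task is *noisy*. Under $D$, an example is a uniform pair with probability $1-w$. With probability $w$ it is a vector with independent coordinates, all uniform except coordinate $a$, which is zero with probability $\frac12+\varepsilon$.

The reference environment $\tau_0$ is the same, but treats coordinate $a$ like all others.

Each pair contributes at most $d$ to the divergence between an algorithm's output and its prior. Hence $\tau_a$ is admissible if $(1-w)md\le c$.

Let $V_i$ be the log-likelihood ratio between $\tau_a$ and $\tau_0$ of the $i$-th dataset together with its type. Under $\tau_a$ the $V_i$ are i.i.d., with a law that does not depend on $a$. Their mean is

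$$I=p\,\mathrm{kl}(v\|u)+(1-p)\,wmd.$$

**Lemma A.1.** *Let $1\le r<N$ and $(1-w)md\le c$. Let $q$ be at least one of the two numbers*

$$\frac{nI+\log2}{\log(N/r)},\qquad \inf_s\Big\{\Pr\Big[\sum_{i=1}^nV_i>s\Big]+\frac{re^s}N\Big\}.$$

*Then*

$$G_r\ge p\,\big[v-ru-(v-u)q\big]+(1-p)\,\varepsilon\,(1-q).$$

*Proof.* Fix a meta-learner with budget $r$, and let $W$ collect the training datasets and their types. Fix a type $\sigma$ for the future task. Let $q_a^\sigma(W)$ be the probability that $A_a$ is run on a future task of this type.

Running $A_{a'}$ reveals nothing beyond the pairs, their positions, and coordinate $a'$ of the vectors. Until $A_a$ is run, the observations therefore have the same law under $\tau_a$ and $\tau_0$. So $q_a^\sigma(W)$ is the same for future tasks from these two environments. The budget, applied under $\tau_0$, gives $\sum_aq_a^\sigma(W)\le r$.

Draw $a$ uniformly. Let $\bar q^\sigma$ be the mean of $q_a^\sigma(W)$ when $W$ comes from $\tau_a$. When $W$ comes from $\tau_0$, the mean is some $q_0\le r/N$. Data processing, as in Fano's inequality, gives

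$$nI\ge\mathrm{kl}(\bar q^\sigma\|q_0)\ge\bar q^\sigma\log(N/r)-\log2.$$

Splitting according to the likelihood ratio gives $\bar q^\sigma\le\Pr[\sum_iV_i>s]+e^sq_0$ for every $s$. Thus $\bar q^\sigma\le q$ for both types.

On a sparse task, the loss is $1$ unless some $A_{a'}$ with $\beta_{a'}=0$ is run. The decision to run $A_{a'}$ is independent of $\beta_{a'}$. A union bound shows that the risk, averaged over $a$, is at least $1-ru-(v-u)q$.

On a noisy task, all models outside $\mathcal F_a$ have risk $\frac12$, and those inside have risk $\frac12-w\varepsilon$. The averaged risk is thus at least $\frac12-\varepsilon q$.

It remains to bound the expected empirical risk of $A_a$ under $\tau_a$. On sparse tasks it is $1-v$. On noisy tasks, the expected loss is $\frac12-\varepsilon$ on every example except pairs with a repeated input, where it is $\frac12$. An example is such a pair with probability at most $m/M$. Subtracting, and letting $M\to\infty$ in the supremum over problems, proves the lemma. ∎

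**Part III: lower bounds.**

*Statement (a).* If $N\ge\max\{r^2,256\}$ and $I\le\kappa/8$, the first number in Lemma A.1 is at most $\frac12$, so we may take $q=\frac12$. We use $\mathrm{kl}(\frac12+\varepsilon\|\frac12)\le4\varepsilon^2$ and $\mathrm{kl}(v\|u)\le v\log(v/u)$. Each of the following choices is admissible and has $I\le\kappa/8$.

1. For $r=1$, take $p=1$, $\varepsilon=0$, $u=\frac12$ and $v=\frac12+\min\{\frac12,\sqrt{\kappa/32}\}$. Then
$$G_1\ge(v-u)/2\ge\tfrac1{12}\min\{1,\sqrt\kappa\}.$$
2. For $r\ge2$, take $p=1$, $\varepsilon=0$, $v=\min\{1,\kappa/(24\log r)\}$ and $u=v/(4r)$. Then
$$G_r\ge v/4\ge\tfrac1{96}\min\{1,\kappa/\zeta\}.$$
3. Take $p=0$, $w=\kappa/(\kappa+c)$ and $\varepsilon=\min\{\frac12,\sqrt{(\kappa+c)/(32m)}\}$. Then
$$G_r\ge\varepsilon/2\ge\tfrac18\min\{1,\sqrt{(\kappa+c)/(2m)}\}.$$

Since $\Psi\le\kappa/\zeta+\sqrt{(\kappa+c)/(2m)}$, the last two bounds give $\min\{1,\Psi\}\le104\,G_r$.

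*Statement (b).* Let $x\in[0,\kappa]$, and assume only that

$$\zeta=o(K),\qquad\kappa=o(\zeta),\qquad c+x=o(m). \tag{13}$$

These conditions follow from the assumptions of (b). Fix $\theta\in(0,1)$ and choose the parameters so that

$$u=e^{-\zeta}v,\quad p=v,\quad p(v-ru)=\theta\,\frac{\kappa-x}\zeta,\quad w=\frac x{c+x},\quad\varepsilon^2=\theta\,\frac{c+x}{2m}.$$

If $x=\kappa$, take $p=0$ and $u=v=\frac12$ instead. If $c+x=0$, take $w=0$. In these cases the corresponding terms below vanish.

Since $\zeta>1$, we have $re^{-\zeta}=(1-e^{-\zeta})/\zeta\le1-1/e$. Hence $v\le e(v-ru)$, and $p^2\le e\kappa/\zeta\to0$.

The definition of $\zeta$ gives $v-u=\zeta ru$. Using $\log z\le z-1$,

$$\mathrm{kl}(v\|u)\le v\zeta-(v-u)+v^2=\zeta(v-ru)+v^2.$$

Therefore $p\,\mathrm{kl}(v\|u)\le\theta(\kappa-x)+o(\kappa)$. Next, $\varepsilon\to0$, so $md=(\theta+o(1))(c+x)$. Thus the environments are eventually admissible, and $wmd=(\theta+o(1))x$. Altogether, $nI\le(\theta+o(1))K$.

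We now bound $\mathbb EV_1^2$. Sparse tasks contribute at most

$$p\,[v\zeta^2+\log^2(1-v)]=O(\kappa\zeta).$$

On a noisy task, $V_1$ is a sum of $m$ i.i.d. terms. Each has size $O(\varepsilon)$ and is nonzero with probability at most $w$. These tasks contribute

$$O(mw\varepsilon^2)+(wmd)^2=O(\kappa+\kappa^2)=O(\kappa\zeta).$$

So $\sum_iV_i$ has variance $O(K\zeta)=o(K^2)$.

Take $s=(1+\theta)K/2$. By Chebyshev's inequality and $\log r=o(K)$, Lemma A.1 applies with $q=o(1)$. It gives

$$G_r\ge(\theta-o(1))\Big[\frac{\kappa-x}\zeta+\sqrt{\frac{c+x}{2m}}\Big]. \tag{14}$$

Choosing $x=x_*$ and letting $\theta\to1$ completes the proof. ∎

### A.3 Proof of Corollary 3.3

As $\lambda\to\infty$, we have $\eta_{r,\lambda}\to\eta_r$. Applying (6) to $Y_j=1-X_j$ then shows that

$$\mathbb E\min_jX_j\le-\frac1{\eta_r}\log\mathbb Ee^{-\eta_rX_1}$$

for i.i.d. losses $X_j\in[0,1]$. In each round, draw $r$ experts independently from exponential weights with rate $\eta_r$. The right sides telescope to at most the total loss of the best expert plus $\log N/\eta_r$.

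For the lower bound, use the construction leading to (14) with $n=N$, $m=1$ and $c=x=0$, so that (13) holds. Play $n$ rounds. A sparse task gives the loss vector $\beta$, and a noisy task gives every expert the loss $\frac12$. Since $w=0$, this loss vector is determined by the dataset.

An online learner defines a meta-learner with budget $r$: pick a round $t$ uniformly, feed in the first $t-1$ training tasks, run the chosen algorithms and keep the best. Its expected risk equals the online learner's expected average loss. The expected loss of expert $a$ equals the expected empirical risk of $A_a$. The proof of (14) thus bounds the expected regret from below by $(\theta-o(1))\,n\kappa/\eta_r=(\theta-o(1))\log N/\eta_r$, for every $\theta<1$. ∎
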